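# The Price of Annealing: Vanishing Learning Rates and Non-Convergence in Harmonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In harmonic games, extrapolated Follow-the-Regularized-Leader (FTRL+) converges to the Nash set if its step-size is small and its learning rate stays bounded away from zero. We show that the second condition is necessary, already for entropic regularization with parameters shared by all players. We construct one three-player harmonic game in which, for all small step-sizes, *every* non-increasing learning rate that tends to zero, however slowly, fails to converge from almost every initialization. For the default initialization, each such schedule fails in an explicit seven-player game. There, with $\eta_t=t^{-\nu}$ and $0<\nu<1$, the Nash gap exceeds a fixed constant in $\Theta(T^{\min\{2\nu,1\}})$ of the first $T$ rounds, which is the largest order possible in a harmonic game. In two-player harmonic games, the same power schedules converge.

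## 1 Introduction

**Background.** Harmonic games [1, 4] model opposed interests among any number of players. Legacci et al. [11] proved that FTRL+ with small constant parameters converges to their Nash set. Legacci, Mertikopoulos & Pradelski [12, Thm. 2] extended this to variable learning rates with $\liminf_t\eta_t>0$. The key step in the analysis of their adaptive method is to show that its learning rate has a positive limit too.

This condition excludes the usual anytime schedule $\eta_t=1/\sqrt t$, and it is noted in [12, App. G.3] that the convergence argument stops working for such schedules. One might suspect a defect of the argument. Every small constant rate converges, and a slowly decreasing rate is nearly constant over very long periods.

**Our contributions and their relation to earlier work.** We show that the conclusion itself fails. Throughout, the players use the entropic regularizer and share their parameters, including a non-increasing schedule $\eta_t$.

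1. For every vanishing schedule and step-size, there is a seven-player harmonic game in which FTRL+ does not converge from its default initialization (Theorem 1).
2. In any harmonic game, a vanishing schedule yields $O(\eta_T^{-2})$ rounds with a constant Nash gap up to time $T$. This order is attained whenever $\eta_t^{-2}$ has bounded increments. For $\eta_t=1/\sqrt t$, a positive fraction of all rounds can be off equilibrium (Theorem 2).
3. A single three-player harmonic game defeats all vanishing schedules, for all small step-sizes and from almost every initialization (Theorem 3). For the schedules $t^{-\nu}$, $0<\nu<1$, three players are necessary (Proposition 1).

The closest results are positive ones for rates that do not vanish. Besides [11, 12], Zhou et al. [15] treat games with non-negative weighted regret, and Lazarsfeld et al. [10] obtain linear convergence under a regularity assumption. On the negative side, Cai et al. [3] show that optimistic FTRL can be arbitrarily slow in zero-sum games, but each of their trajectories does converge. Hsieh et al. [9] exhibit spurious attractors of min-max methods with vanishing step-sizes, inherited from the continuous-time dynamics. Here those dynamics are conservative, and the failure comes from lowering the learning rate. [The origins of our techniques are discussed in Appendix E.]

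## 2 Basic definitions

In a finite game, player $i$ has actions $\alpha_i\in\mathcal A_i$, a mixed strategy $x_i$, a payoff function $u_i$, and a payoff vector $v_i(x)=(u_i(\alpha_i;x_{-i}))_{\alpha_i}$. The *Nash gap* is
$$\operatorname{Gap}(x)=\max_i\max_{\alpha_i}\,[u_i(\alpha_i;x_{-i})-u_i(x)].$$
A sequence converges to the Nash set if and only if its gap tends to zero. By [12, Prop. A.1], a game is *harmonic* if and only if there are masses $m_i>0$ and a totally mixed *center* $q$ such that
$$\sum_i m_i\langle v_i(x),x_i-q_i\rangle=0\quad\text{for all }x.\tag{HG}$$

## 3 The learning template

Let $Q$ be the logit map, $Q_{i\alpha}(y)\propto e^{y_{i\alpha}}$. Fix a step-size $\gamma>0$, a coefficient $\lambda\in[0,1]$, and a *schedule* $1\ge\eta_1\ge\eta_2\ge\dots>0$. The method of [12] is
$$\begin{aligned}x_t&=Q(\eta_ty_t),&\hat v_t&=\lambda v(x_t)+(1-\lambda)v(x_{t-1/2}),\\ x_{t+1/2}&=Q(\eta_t(y_t+\gamma\hat v_t)),&y_{t+1}&=y_t+\gamma v(x_{t+1/2}),\end{aligned}\tag{FTRL+}$$
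with $v(x_{1/2}):=0$. The choices $\lambda=0$ and $\lambda=1$ give its optimistic and extra-gradient versions. The *default initialization* is $y_1=0$. A schedule is *vanishing* if $\eta_t\to0$.

We regard each player's scores and payoff vectors modulo constant vectors. Set
$$z_t=\eta_ty_t,\qquad V=v\circ Q,\qquad\varepsilon_t=\gamma\eta_t,\qquad\delta_t=1-\eta_{t+1}/\eta_t.$$
With $V_t=V(w_t)$, the method becomes
$$w_t=z_t+\varepsilon_t\hat v_t,\qquad z_t^+=z_t+\varepsilon_tV_t,\qquad z_{t+1}=(1-\delta_t)z_t^+.\tag{1}$$
Each round is thus an extrapolated step followed by a contraction toward the origin. For a vanishing schedule, $\sum_t\delta_t=\infty$.

In a harmonic game, define the *energy*
$$E(z)=\sum_i m_i\Big[\log\frac{\sum_\alpha e^{z_{i\alpha}}}{|\mathcal A_i|}-\langle z_i,q_i\rangle\Big].$$
It is coercive, its Hessian is bounded and positive definite, $E(0)=0$, and (HG) reads $\nabla E\cdot V=0$. Extrapolation dissipates this energy, but the contraction can replenish it.

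## 4 Learning with a vanishing rate

**Failure of convergence.** Our first result is a converse to [12, Thm. 2].

**Theorem 1 (Default initialization).** *There are harmonic games $\Gamma_\theta$, $0<\theta\le1$, with seven players, two actions each, common masses and center, and uniformly bounded payoffs, with the following property. For every vanishing schedule, $\gamma>0$ and $\lambda\in[0,1]$, and for all sufficiently small $\theta$, the trajectory of* (FTRL+) *in $\Gamma_\theta$ from $y_1=0$ satisfies $\limsup_t\operatorname{Gap}(x_t)>0$.*

*Sketch of proof.* The trajectory lives in a plane and rotates about the center until an oval of equilibria blocks it. There the contraction raises the energy until the trajectory slips past the oval and makes another turn. The oval also prevents the energy from falling to its minimum. The full proof is in Appendix B. ∎

The step-size threshold in [12, Eq. (11)] depends only on the number of players, their masses, and Lipschitz and strong convexity constants. One $\gamma>0$ therefore meets it in all the games $\Gamma_\theta$. So [12, Thm. 2] becomes false if any single vanishing schedule is admitted.

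**The number of off-equilibrium rounds.** Let $\operatorname{Off}_c(T)$ count the rounds $t\le T$ with $\operatorname{Gap}(x_{t+1/2})\ge c$. The implied constants below may depend on everything except $T$.

**Theorem 2 (The price of annealing).**

*(a) In every harmonic game, for every vanishing schedule and all $\gamma,\lambda,y_1$,*
$$\sum_{t\le T}\operatorname{Gap}(x_{t+1/2})^2=O(\eta_T^{-2}).$$
*Hence $\operatorname{Off}_c(T)=O(\min\{T,\eta_T^{-2}\})$ for each $c>0$.*

*(b) There is an absolute constant $c_0>0$ such that, in the setting of Theorem 1,*

- *$\operatorname{Off}_{c_0}(T)=\Omega(\eta_T^{-2})$ if $\eta_{t+1}^{-2}-\eta_t^{-2}$ is bounded;*
- *$\operatorname{Off}_{c_0}(T)=\Omega(T)$ if $\eta_t=t^{-\nu}$ with $1/2\le\nu<1$.*

*Sketch of proof.* Reducing the learning rate by a large constant factor injects a constant amount of energy, and one round dissipates only $O(\eta_t^2)$. See Appendices A and B. ∎

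**One game for all schedules.** Theorem 1 uses seven players, a symmetric initialization, and a game that depends on the schedule. The next result dispenses with all three.

**Theorem 3 (Almost every initialization).** *There are a three-player harmonic game and $\gamma_0>0$ with the following property. For every vanishing schedule, $\gamma\in(0,\gamma_0]$ and $\lambda\in[0,1]$, the trajectory of* (FTRL+) *satisfies $\limsup_t\operatorname{Gap}(x_t)>0$ for Lebesgue-almost every $y_1$.*

*Sketch of proof.* The relevant equilibria form a curve, along which the contraction induces a drift. The drift vanishes only at an unstable equilibrium, which almost every trajectory avoids. The difficulty is a fold of the curve, where damping degenerates and small oscillations might cancel the drift. We make the fold sharp and use a blow-up argument to show that staying near it forces $\sum_t\delta_t<\infty$. See Appendix C. ∎

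For comparison, power schedules are harmless with two players (Appendix D).

**Proposition 1 (Two players).** *In a two-player harmonic game, if $\eta_t=t^{-\nu}$ with $0<\nu<1$, then $x_t$ converges to a Nash equilibrium for all $\gamma,\lambda,y_1$.*

## 5 Concluding remarks

No condition on how slowly a learning rate vanishes can replace the positivity assumption of [12]. This is consistent with the adaptive method of that paper, whose rate does not vanish in self-play.

Our games are specially constructed, and we make no claim about generic payoffs. The number of actions of one player in Theorem 3 comes from polynomial approximation and is not explicit. Player-specific schedules and other regularizers remain open.

## A Basic estimates

From now on the schedule is vanishing. Put $e_t=\hat v_t-V_t$. For an interval of rounds $I=[t_0,t_1)$, write
$$\sigma=\sum_I\delta_t,\qquad D=\sum_I\varepsilon_t^2|V_t|^2.$$
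Constants in $\lesssim$ and $O(\cdot)$ do not depend on $I$. The symbol $o(\cdot)$ refers to $t_0\to\infty$, uniformly in $t_1$, and *late* means that $t_0$ is large. We write $V\Phi=\nabla\Phi\cdot V$.

### A.1 The energy bound

**Lemma 1.** *In a harmonic game, $z_t$ is bounded, $\limsup_tE(z_t)\le0$, and $\sum_{t\le T}|V_t|^2=O(\eta_T^{-2})$.*

*Proof.* Let $d_t=|x_{t+1/2}-x_t|$, and let $B$ be the Bregman divergence of $E$. Since $\nabla E(w_t)\cdot V_t=0$ and $E$ is convex with bounded Hessian, there are $C,C'>0$ with
$$E(z_t^+)-E(z_t)=B(z_t^+,w_t)-B(z_t,w_t)\le C\varepsilon_t^2|e_t|^2-C'd_t^2.$$
Convexity and $E(0)=0$ give $E(z_{t+1})/\varepsilon_{t+1}\le E(z_t^+)/\varepsilon_t$.

We have $|Q((1-\delta)z)-Q(z)|\lesssim\delta$ uniformly in $z$. To see this, normalize $\max_\alpha z_{i\alpha}=0$, differentiate along the ray, and use that $se^{-s}$ is bounded for $s\ge0$. Hence
$$|e_t|\lesssim d_t+|x_t-x_{t-1/2}|\lesssim d_t+\delta_{t-1}+\varepsilon_{t-1}|e_{t-1}|.$$
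As $\varepsilon_t\to0$ and $\sum_t\varepsilon_t\delta_t=\varepsilon_1$, it follows that $\sum_{t\le T}\varepsilon_t|e_t|^2\lesssim1+\sum_{t\le T}\varepsilon_td_t^2$. Dividing the first display by $\varepsilon_t$ and summing, we obtain
$$\frac{E(z_T^+)}{\varepsilon_T}+\frac{C'}2\sum_{t\le T}\frac{d_t^2}{\varepsilon_t}\le O(1).$$
This gives the first two claims. On bounded sets $Q$ is bi-Lipschitz, so $d_t\gtrsim\varepsilon_t|\hat v_t|$. Since $E$ is bounded below, we get $\sum_{t\le T}\varepsilon_t(|\hat v_t|^2+|e_t|^2)\lesssim1/\varepsilon_T$, and the last claim follows. ∎

On bounded sets, $\operatorname{Gap}(Q(z))\asymp|V(z)|$. This proves **Theorem 2(a)**. Since $w_t-z_t\to0$, it also shows that $\operatorname{Gap}(x_t)\to0$ if and only if $V_t\to0$.

### A.2 Sums along trajectories

To allow changes of coordinates, consider any scheme
$$w_t=z_t+\varepsilon_t(V_t+e_t),\qquad z_{t+1}=z_t+\varepsilon_tV_t+r_t,\qquad V_t=V(w_t),\tag{A.1}$$
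with $\varepsilon_t$ non-increasing. Call it *controlled* on $I$ if the states, $V_t$, $e_t$ and $\delta_t\ge0$ are bounded, and
$$\begin{aligned}|r_t|&\lesssim\delta_t+\varepsilon_t^2(|V_t|^2+|e_t|^2),\\|e_t|&\lesssim\varepsilon_t(|V_t|+|e_t|)+\varepsilon_{t-1}|e_{t-1}|+|r_{t-1}|+\delta_{t-1}\quad(t>t_0).\end{aligned}\tag{A.2}$$
Bounded trajectories of (1) are controlled, because $|e_t|\lesssim|w_t-z_t|+|z_t-w_{t-1}|$ and $z_t-w_{t-1}=r_{t-1}-\varepsilon_{t-1}e_{t-1}$. Put $R=\sum_I|r_t|$. For small $\varepsilon_{t_0}$, squaring and summing in (A.2) gives
$$\sum_I|e_t|^2+R\lesssim1+D+\sigma.\tag{A.3}$$

**Lemma 2.** *For a controlled scheme and a smooth function $\Phi$, the following hold up to an error $O(\varepsilon_{t_0}(1+D+\sigma))$:*
$$\sum_I[\Phi(z_t+\varepsilon_tV_t)-\Phi(z_t)]=\sum_I\big[\varepsilon_tV\Phi(w_t)-\tfrac12\varepsilon_t^2\Phi''(w_t)(V_t,V_t)\big],\tag{A.4}$$
$$\sum_I\varepsilon_t^2\,V\Phi(w_t)=0.\tag{A.5}$$
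*The constant depends only on the bounds in (A.2), the boundedness assumptions, and the local $C^3$ norm of $\Phi$.*

*Proof.* The two points in (A.4) are $w_t-\varepsilon_te_t$ and $w_t-\varepsilon_t(V_t+e_t)$. Taylor expansion at $w_t$ leaves the error
$$O\big(\varepsilon_t^2|V_t||e_t|+\varepsilon_t^3(|V_t|^2+|e_t|^2)\big)=O\big(\varepsilon_t(\varepsilon_t^2|V_t|^2+|e_t|^2)\big),$$
and (A.3) applies. Similarly,
$$\varepsilon_t[\Phi(z_{t+1})-\Phi(z_t)]=\varepsilon_t^2V\Phi(w_t)+O\big(\varepsilon_t(\varepsilon_t^2|V_t|^2+|e_t|^2+|r_t|)\big).$$
The left side sums to $O(\varepsilon_{t_0})$ by summation by parts, which gives (A.5). ∎

Taking $\Phi=E$, whose Hessian is positive definite, we get for (1)
$$-O(D)-o(1+\sigma)\le\sum_I[E(z_t^+)-E(z_t)]\le o(1+\sigma).\tag{A.6}$$

**Lemma 3 (Damping).** *Consider a controlled scheme in coordinates $(\xi,p,k)$, where $k$ may be a vector, for a smooth field $V=(b(p),f(\xi,k),0)$ with $b'>0$. Let $L$ be smooth with $L_p=b$ and $L_\xi=-f$. Suppose that, for $t\in I$, the points $w_t$ lie in a compact set $\mathcal K$ on which $f$ and $f_\xi$ have no common zero. Then, for small $\varepsilon_{t_0}$,*
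$$D\le M\big(|L(z_{t_1})-L(z_{t_0})|+R\sup|\nabla L|\big)+O(\varepsilon_{t_0}(1+\sigma)).$$
*The supremum is over any convex set containing the points $z_t+\varepsilon_tV_t$ and $z_{t+1}$. The constant $M$ depends only on $\mathcal K$ and $V$, and remains valid under $C^2$-small changes of $V$.*

*Proof.* We have $VL=0$ and $L''(V,V)=b'f^2-f_\xi b^2$. For $\Psi=bf(1+\mu f_\xi)$, direct computation gives
$$L''(V,V)+V\Psi=b'f^2(2+\mu f_\xi)+\mu b^2(f_\xi^2+ff_{\xi\xi}).$$
Let $\beta=\min_{\mathcal K}b'$. For small $\mu>0$, the first term is at least $\beta f^2$. Since $b$ is bounded, we also have
$$\mu b^2|ff_{\xi\xi}|\le\tfrac\beta2f^2+O(\mu^2)b^2,\qquad\mu b^2f^2\le\tfrac\beta4f^2.$$
The sum is therefore at least $\frac\beta4f^2+\mu b^2(f^2+f_\xi^2-O(\mu))$, which is $\gtrsim|V|^2$ on $\mathcal K$.

Multiply this inequality at $w_t$ by $\varepsilon_t^2$ and sum. Apply (A.4) to $L$ and (A.5) to $\Psi$, and use $|L(z_{t+1})-L(z_t+\varepsilon_tV_t)|\le|r_t|\sup|\nabla L|$. The error $O(\varepsilon_{t_0}D)$ is absorbed on the left. ∎

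## B The seven-player games

### B.1 Construction

Define
$$\pi(s_1,s_2)=(s_1-\tfrac14)^2+s_2^2-\tfrac1{64},\qquad f=(\theta+s_1)\,\pi.$$
Four players choose signs $\alpha_1,\dots,\alpha_4$, and three choose signs $\beta_1,\beta_2,\beta_3$. The polynomial $f$ has degree three in $s_1$ and two in $s_2$. Obtain $F_{ij}$ from $f$ by replacing each power $s_1^k$ by a product of $k$ distinct $\alpha$'s other than $\alpha_i$, and each power $s_2^k$ by a product of $k$ distinct $\beta$'s other than $\beta_j$. The payoffs of the two teams are
$$u_i=-\frac{\alpha_i}3\sum_j\beta_jF_{ij},\qquad u'_j=\frac{\beta_j}4\sum_i(\alpha_i-\tfrac12)F_{ij}.$$
Give the teams masses $1/4$ and $1/3$, and let their signs have means $1/2$ and $0$ at the center. The terms of (HG) cancel for each pair $(i,j)$, so the game is harmonic.

Starting from $y_1=0$, teammates always have equal scores. Write these as $\xi\alpha_i$ and $\zeta\beta_j$, and put $s_1=\tanh\xi$, $s_2=\tanh\zeta$. Then (1) holds for $z=(\xi,\zeta)$ with
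$$V=f\cdot(-s_2,\ s_1-\tfrac12),\qquad E=\log\cosh\xi-\tfrac\xi2+\log\cosh\zeta.$$
On $\{E\le0\}$ we have $\xi\ge0$. So the only zeros of $V$ there are the center $z^q=(\operatorname{artanh}\frac12,0)$ and points of the oval $\mathcal O=\{\pi=0\}$.

### B.2 Two estimates

Let $\Pi(z)=-z\cdot\nabla E(z)$. By convexity, $E(z_{t+1})-E(z_t^+)\ge\delta_t\Pi(z_t^+)$. On $\mathcal O$ we have $\xi\ge s_1$ and $|\zeta|\le2|s_2|$, so
$$\Pi\ge s_1(\tfrac12-s_1)-2s_2^2\ge\tfrac1{16}-\tfrac2{64}=\tfrac1{32}.$$
Consider a compact set in which all zeros of $V$ belong to $\mathcal O$. There $\Pi\ge\frac1{64}-O(|V|^2)$. While the states stay in such a set, (A.6) gives
$$E(z_{t_1})-E(z_{t_0})\ge\frac\sigma{64}-O\Big(D+\sum_I\delta_t|V_t|^2\Big)-o(1+\sigma).\tag{B.1}$$

Next let $S=\sum_I\varepsilon_t|V_t|^2$, so that $D\le\varepsilon_{t_0}S$. Let $\mathcal B$ be the set of rounds with $s_1(w_t)>0.45$.

On $\{s_1<1/2\}$ we may use $(E,\zeta)$ as coordinates. The function $W=-\int_0^\zeta f\,d\zeta$, integrated at fixed $E$, satisfies $VW=(\frac12-s_1)f^2$. Cut it off smoothly between $s_1=0.45$ and $s_1=0.48$. Applying (A.4) to $W$ gives, on late intervals,
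$$S\lesssim1+\sigma+\varepsilon_{t_0}|\mathcal B\cap I|.\tag{B.2}$$

### B.3 Proof of Theorem 1

Call a schedule *regular* if $\sigma=o(1)$ uniformly over intervals with $\sum_I\eta_t\le2$.

*Step 1: Convergence is possible only to the center, and only for regular schedules.* Suppose that $V_t\to0$. By Lemma 1, $z_t$ approaches $\mathcal O\cup\{z^q\}$. Near this set, one round increases $\xi$ by at most $o(1)$, so the trajectory cannot pass from near $\mathcal O$ to near $z^q$. It therefore approaches just one of them.

If it approaches $\mathcal O$, then $\mathcal B$ is finite, and (B.2) gives $D=o(1+\sigma)$. Also $\sum_I\delta_t|V_t|^2=o(\sigma)$. So (B.1) forces $E\to\infty$, which is impossible.

Hence $z_t\to z^q\ne0$. If $\sum_I\eta_t\le2$, then
$$z_{t_1}=\frac{\eta_{t_1}}{\eta_{t_0}}z_{t_0}+\gamma\eta_{t_1}\sum_IV_t=\frac{\eta_{t_1}}{\eta_{t_0}}z_{t_0}+o(1).$$
Thus $\sigma\le\log(\eta_{t_0}/\eta_{t_1})=o(1)$, and the schedule is regular.

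*Step 2: For regular schedules, the energy cannot cross a fixed band downward at late times.* On the level curve of $E$ through $(\operatorname{artanh}\frac14,0)$, the polynomial $\pi$ takes both signs. Choose $\min E<E_1<E_2<0$ so that this holds on all level curves in a closed neighborhood $\mathcal R$ of $\{E_1\le E\le E_2\}$. We take $\mathcal R$ to be a band that avoids $z^q$ and lies in $\{E<0\}$. On $\mathcal R$, $s_1$ is bounded below by a positive constant, so all estimates in this step are uniform in $\theta$.

Let $\psi$ be the polar angle about $z^q$. On each level curve, the function $\mu\mapsto\oint e^{-\mu\pi}d\psi$ is strictly convex and coercive. Its minimizer $\mu(E)$ is smooth in $E$ and satisfies $\oint\pi e^{-\mu\pi}d\psi=0$. Consequently
$$\widetilde W=\int_0^\psi\pi e^{-\mu(E)\pi}\,d\psi$$
is smooth and single-valued on $\mathcal R$, and $V\widetilde W\gtrsim|V|^2$. Extend it smoothly to the plane. By (A.4), $S\lesssim1+\sigma$ on late intervals spent in $\mathcal R$. In particular, $D=o(1+\sigma)$.

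Cut such an interval into blocks with $\sum\eta_t\in[1,2]$ and a last, shorter block. By regularity, each block has $\sum\delta_t=o(1)$. We also have
$$|z_{t+1}-z_t|\lesssim\varepsilon_t|V(z_t)|+\varepsilon_t^2+\delta_t.$$
Gronwall's inequality, applied forward and backward, gives $\max|V_t|\lesssim\min|V_t|+o(1)$ on each block. On a full block, therefore, $\max|V_t|^2\lesssim\sum\varepsilon_t|V_t|^2+o(1)$. Summing over blocks,
$$\sum_I\delta_t|V_t|^2=o(1+S+\sigma)=o(1+\sigma).$$
Now (B.1) gives $E(z_{t_1})-E(z_{t_0})\ge-o(1)$.

Since $\varepsilon_t,\delta_t\to0$, a late passage from $\{E\ge E_2\}$ to $\{E<E_1\}$ would contain such an interval with an energy loss of at least $E_2-E_1$. So there is $T_0$, independent of $\theta$, after which no such passage starts.

*Step 3: Choice of $\theta$.* For $\theta=0$, the trajectory stays at the origin. By continuity, $E(z_t)>E_2$ for all $t\le T_0$ when $\theta$ is small. Step 2 then gives $E(z_t)\ge E_1$ for all $t$, so $z_t\not\to z^q$. Together with Step 1, this proves the theorem. ∎

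### B.4 Proof of Theorem 2(b)

Both classes of schedules satisfy $\delta_t=o(\eta_t)$, so they are regular. Hence, for small $\theta$, we have $E(z_t)\ge E_1$ for all $t$. Also $\limsup E(z_t)\le0$. It follows that (B.1) holds on all late intervals. It also follows that every late round in $\mathcal B$ has gap at least an absolute constant $c_0$, because $w_t$ then lies in a fixed compact set on which $|V|$ is bounded below uniformly in $\theta$.

Put $\tau=\max_I(\varepsilon_t+\delta_t/\varepsilon_t)=o(1)$. Then $D+\sum_I\delta_t|V_t|^2\le\tau S$. Since $E$ is bounded along the trajectory, (B.1) and (B.2) yield
$$\sigma\lesssim1+\tau\varepsilon_{t_0}|\mathcal B\cap I|.$$
Take $t_1=T$, and choose $t_0$ so that $\sigma$ is within $1$ of a sufficiently large constant. Then $t_0\to\infty$ with $T$, $\eta_{t_0}\asymp\eta_T$, and $|\mathcal B\cap I|\gtrsim1/(\tau\eta_T)$.

In the first case of the theorem, $\delta_t=O(\eta_t^2)$, so $\tau\lesssim\eta_T$. In the second, $t_0\asymp T$ and $\tau\lesssim T^{\nu-1}$. Both bounds follow. ∎

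## C The three-player game

### C.1 Construction

Fix $\omega\in(0,1)$, an integer $n$, and $\hat g:\{\pm1\}^n\to\mathbb R$. Player 1 chooses $\alpha_1\in\{\pm1\}^n$, with coordinate sum $\Sigma$. Players 2 and 3 choose signs $\alpha_2,\alpha_3$. For a mixed profile, let
$$a=\frac{\mathbb E\Sigma}{n\omega}-1,\qquad b=\frac{\mathbb E\alpha_2}\omega,\qquad c=\frac{\mathbb E\alpha_3}\omega+1,\qquad g=\mathbb E\hat g(\alpha_1).$$
The payoffs are the multilinear functions
$$u_1=\omega\,\mathbb E[\Sigma]\,b,\qquad u_2=\omega\,\mathbb E[\alpha_2]\,(cg-a),\qquad u_3=-\omega\,\mathbb E[\alpha_3]\,bg.$$
Take masses $(1/n,1,1)/\omega^2$. At the center, let all signs be independent, with means $\omega,0,-\omega$ for the three players. The left side of (HG) is $ab+b(cg-a)-cbg=0$, so the game is harmonic.

Player 1's score changes only in the direction $\Sigma$. Let $y^0$ be its constant component in a fixed complement of that direction. The scaled scores are then
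$$(\omega\xi\Sigma+\eta_ty^0,\quad\omega p\,\alpha_2,\quad\omega\zeta\alpha_3).$$
For fixed $y^0$, the recursion (1) holds for $z=(\xi,p,\zeta,\eta)$ with
$$V=(b,\ cg-a,\ -bg,\ 0).$$
Here $b=\tanh(\omega p)/\omega$ and $c=\tanh(\omega\zeta)/\omega+1$, while $a$ and $g$ are analytic functions of $(\xi,\eta)$. The field $V$ conserves
$$H=\zeta+\int_0^\xi g.$$

At $\eta=0$, player 1's signs are independent with mean $\tanh(\omega\xi)$. Thus $a=\tanh(\omega\xi)/\omega-1$ and $E=\int_0^\xi a+\int_0^pb+\int_0^\zeta c$. By choosing $n$ and a multilinear $\hat g$, we can make $g$ any polynomial in $\tanh(\omega\xi)$.

Where $g>0$, the zeros of $V$ form a curve $p=0$, $\zeta=Z(\xi)$, defined by $c(Z)=a/g$. Along it, at $\eta=0$, put
$$h(\xi)=H,\qquad P(\xi)=z\cdot\nabla H=Z+\xi g.$$
Note that $z\cdot\nabla E=cP$ on the curve.

**Lemma 4 (Choice of the game).** *For every $\kappa_0>0$, we can choose $\omega,n,\hat g$ so that the following hold at $\eta=0$ on $J=[1/4,5/2]$.*

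1. *We have $g>0$, the function $Z$ is defined, and every zero of $V$ with $E\le0$ has $\xi\in\operatorname{int}J$.*
2. *We have $P'>0$, and $P$ has an interior zero $\xi^\dagger$ with $a(\xi^\dagger)>0$.*
3. *There is $\xi^*\in(1/4,\xi^\dagger)$ with $h'>0$ on $[1/4,\xi^*)$, $h'<0$ on $(\xi^*,\xi^\dagger]$, and $|g'(\xi^*)|<\kappa_0|h''(\xi^*)|$.*

*Proof.* First consider the limit $\omega=0$, where $a=\xi-1$, $b=p$ and $c=\zeta+1$. Take
$$g=\frac{1+\ell}2,\qquad\ell=\frac1{1+e^{-K(\xi-1.1)}},$$
with $K$ large. Then $g'=K\ell(1-\ell)/2$, $g''=K(1-2\ell)g'$, and
$$P=-1+\frac{\xi-1}g+\xi g,\qquad h'=g+\frac1g-\frac{(\xi-1)g'}{g^2},\qquad P'=h'+\xi g'.$$

A zero of $V$ with $E\le0$ satisfies $(\xi-1)^2(1+g^{-2})\le2$. As $g\le1$, and $g$ is close to $1/2$ for $\xi\le1$, this gives item 1.

For $\xi\in J$ with $\xi\le4/3$, we have $\xi-(\xi-1)/g^2\ge0$, so $P'\ge2$. For $\xi\ge4/3$, $g'$ is uniformly small, so again $P'>0$. Moreover, $P<0$ where $\ell=1/2$, and $P>0$ where $\ell=3/4$. This gives item 2, with $\ell(\xi^\dagger)\in(1/2,3/4)$.

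On $[1.1,\xi^\dagger]$ we have $g'\ge3K/32$, so $h'<0$. For $\xi\le1$ we have $h'>0$. Any zero of $h'$ in $(1,1.1)$ satisfies $(\xi-1)g'=g(1+g^2)\in[5/8,2]$. As $K\to\infty$, this forces successively $g'\ge6$, $\xi\to1.1$, $g'=O(1)$ and $\ell\to0$. At such a zero,
$$h''=O(1)-\frac{(\xi-1)K(1-2\ell)g'}{g^2}\longrightarrow-\infty.$$
So the zero is unique, and item 3 holds for large $K$.

All three items persist under $C^3$-small changes of $a,b,c,g$ on compact sets. Choose $\omega$ small. Then approximate $g$ in $C^3[-1,3]$ by a polynomial in $\tanh(\omega\xi)$, using Weierstrass's theorem. ∎

We fix the game by the absolute constant $\kappa_0$ chosen in Lemma 6 below. In C.2 and C.3, we consider a trajectory with $V_t\to0$. By Lemmas 1 and 4, it approaches the curve over $J$.

### C.2 Drift along the curve

Use $(\xi,p,H,\eta)$ as coordinates, and extend $h$ to small $\eta$ as the value of $H$ on the curve. The field becomes $(b,f,0,0)$, where
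$$f=cg-a=\varphi\cdot(H-h(\xi,\eta))$$
for a smooth positive function $\varphi$.

Only the $H$-coordinate is nonlinear. Let $b_t=b(w_t)$, and let $e_t^\xi$ be the $\xi$-component of $e_t$. The increment $H(z_t^+)-H(z_t)$ is the integral of $g-g(w_t)$ over a $\xi$-interval of length $\varepsilon_t|b_t|$. Hence
$$|H(z_t^+)-H(z_t)|\le\bar g\,\varepsilon_t^2|b_t|(|b_t|+|e_t^\xi|),\tag{C.1}$$
where $\bar g$ bounds $|g_\xi|$ between the points involved.

Similarly, let $g_{\rm av}$ be the mean of $g$ between $z_t$ and $w_t$. Then
$$H(w_t)-H(z_t)=\varepsilon_t\big[\lambda b(z_t)(g_{\rm av}-g(z_t))+(1-\lambda)b_{t-1}(g_{\rm av}-g(w_{t-1}))\big].$$
Therefore
$$|H(w_t)-H(z_t)|\lesssim\varepsilon_t(|b(z_t)|+|b_{t-1}|)\big(\varepsilon_t|b_t+e_t^\xi|+\varepsilon_{t-1}|e_{t-1}^\xi|+\delta_{t-1}\big).\tag{C.2}$$
Finally, by the mean value theorem,
$$H(z_{t+1})-H(z_t^+)=-\delta_t\,z_t^+\cdot\nabla H(z')\tag{C.3}$$
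for some $z'$ between $z_t^+$ and $z_{t+1}$. These estimates show that the trajectory is a controlled scheme (A.1) in the new coordinates.

**Lemma 5 (Drift).** *Let $h'(\xi_0)\ne0$ and let $\rho>0$ be small. If $I$ is late and $|\xi_t-\xi_0|\le2\rho$ for $t_0\le t\le t_1$, then*
$$H(z_{t_1})-H(z_{t_0})=-(P(\xi_0)+O(\rho))\,\sigma+O(\rho^2),$$
*with implied constants independent of $\rho$.*

*Proof.* At the point of the curve over $\xi_0$, we have $f_\xi=-\varphi h'\ne0$. Apply Lemma 3 with $L=\int_0^pb-\int_{\xi_0}^\xi f$. Near this point, $L=O(\rho^2)$ and $\nabla L=O(\rho)$. With (A.3), we obtain $D\lesssim\rho^2+\rho(\sigma+D)$ on late intervals, so $D\lesssim\rho^2+\rho\sigma$. Now sum (C.1) and (C.3). ∎

### C.3 The fold

**Lemma 6 (No convergence to the fold).** *There is an absolute constant $\kappa_0>0$ for which $\xi_t\to\xi^*$ is impossible.*

*Proof.* Suppose that $\xi_t\to\xi^*$. Since $\xi^*>0$ and $|y_t|\lesssim t$, we have $\eta_t\gtrsim1/t$, so $\sum_t\varepsilon_t=\infty$.

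*Step 1: Rescaling.* Let $\kappa=-h''(\xi^*)/2>0$, and let $\varphi_0$ be the value of $\kappa\varphi$ at the fold. For small $\eta$, let $\xi^*(\eta)$ be the nearby maximizer of $h(\cdot,\eta)$, and let $h^*(\eta)$ be the maximum. Put
$$X=\xi-\xi^*(\eta),\qquad k=(h^*(\eta)-H)/\kappa.$$
Define the *size* of a state as $\max\{|X|,|p/\sqrt{\varphi_0}|^{2/3},|k|^{1/2}\}$. Let $N_T$ be the supremum of the sizes of $z_t$ and $w_t$ over $t\ge T-2$.

Then $N_T\to0$. Also $N_T>0$ for large $T$: otherwise (C.3) and $P(\xi^*)<0$ would force $\delta_t=0$ for all large $t$. We will show that every large $T$ admits $T'>T$ with
$$N_{T'}\le N_T/2,\qquad\sum_{T\le t<T'}\delta_t\lesssim N_T^2.\tag{C.4}$$
Iterating (C.4) gives $\sum_t\delta_t<\infty$, the desired contradiction.

Fix $T$ and write $N=N_T$. Replace $X,p,k,\eta,\varepsilon_t,\delta_t$ by
$$\frac XN,\qquad\frac p{\sqrt{\varphi_0}\,N^{3/2}},\qquad\frac k{N^2},\qquad\frac\eta{\sqrt{\eta_T}},\qquad\sqrt{\varphi_0N}\,\varepsilon_t,\qquad\frac{|P(\xi^*)|\,\delta_t}{\kappa N^2},$$
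keeping the same names. From here on, $o(1)$ refers to $T\to\infty$. All states from time $T-2$ on satisfy $|X|,|p|,|k|\le1$, and $\varepsilon_T=o(1)$.

Before rescaling, $f=\kappa\varphi\cdot(X^2\chi(X,\eta)-k)$ with $\chi$ smooth and $\chi(0,0)=1$. So the rescaled field converges, with all derivatives on bounded sets, to
$$V^0=(p,\ X^2-k,\ 0,\ 0).$$

In the rescaled scheme (A.1), the $X$-, $p$- and $\eta$-components of $r_t$ are $o(1)\delta_t$. By (C.1), (C.3) and item 3 of Lemma 4, its $k$-component is
$$k(z_{t+1})-k(z_t)=-(1+o(1))\delta_t+n_t,\qquad|n_t|\le4\kappa_0\varepsilon_t^2(|V_t|^2+|e_t|^2).\tag{C.5}$$
Only the $X$-components of $V_t$ and $e_t$ are needed in this bound.

The $X$- and $p$-components of $e_t$ are still convex combinations of differences of values of the field. They are therefore bounded, and at most $O(|w_t-z_t|+|z_t-w_{t-1}|)$. As $|k|\le1$, (C.5) shows that $\delta_t$ is bounded. After rescaling, (C.2) bounds the $k$-component of $e_t$ by
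$$O\big(\varepsilon_t(|V_t|+|e_t^X|)+\varepsilon_{t-1}|e_{t-1}^X|+N\delta_{t-1}\big).$$
Thus the rescaled scheme is controlled on $[T,\infty)$, uniformly in $T$. By (A.3), on every subinterval,
$$\sum_I|n_t|\le5\kappa_0D+o(1+\sigma),\qquad R\le2\sigma+5\kappa_0D+o(1).\tag{C.6}$$

*Step 2: The coordinate $k$ falls and stays low.* Set $k_0=10^{-4}$. Suppose that $k(z_t)\ge k_0$ throughout an interval $I\subset[T,\infty)$. Then $k(w_t)\ge k_0/2$ on $I$. In that region, $X^2-k$ and $2X$ have no common zero.

Lemma 3, with $L=\int_0^pb-\int_0^Xf$, now gives $D\le M_0(1+R)+o(1+\sigma)$. The constant $M_0\ge1$ is absolute, because it is determined by $V^0$ and $k_0$. Choose
$$\kappa_0=k_0/(200M_0).$$
Then (C.6) gives $D\le5M_0(1+\sigma)$, and (C.5) yields
$$k(z_{t_1})-k(z_{t_0})\le k_0/2-\sigma/2.\tag{C.7}$$

Since $k(z_t)\to0$, there is a first time $T_1\ge T$ with $k(z_{T_1})<k_0$. By (C.7), $\sum_{T\le t<T_1}\delta_t\le5$. Upward steps of $k$ are $o(1)$. So (C.7), applied to each later excursion above $k_0$, shows that $k(z_t)\le2k_0$ for all $t\ge T_1$.

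*Step 3: The size halves.* Measure time by $\sum\varepsilon_t$. On an interval of bounded duration, $D=o(1)$. There, (C.5) and (C.6) show that $\sigma\le3$ and that $k$ is non-increasing up to $o(1)$.

We claim that there is $S_0$ such that, for all large $T$, every state at duration at least $S_0$ after $T_1$ has rescaled size at most $1/2$. If not, center time at offending states along a sequence with $T,S_0\to\infty$. The Arzelà–Ascoli and Helly theorems give a limit on the whole real line with
$$\dot X=p,\qquad\dot p=X^2-k,\qquad|X|,|p|\le1,$$
where $k\le2k_0$ is non-increasing.

We must have $k\ge0$, since otherwise $p$ is unbounded. From $\ddot X\ge-2k_0$ we get $X(s+s')\ge X(s)+p(s)s'-k_0s'^2$. Maximizing over $s'$ gives $p^2\le8k_0$.

Suppose that $|X(0)|\ge1/4$. Then $|X|\ge1/8$ on an interval of length $1/(4\sqrt{8k_0})$, on which $\dot p\ge1/128$. So $p$ changes by at least $1/(512\sqrt{8k_0})>2\sqrt{8k_0}$, which is impossible. Hence $|X(0)|<1/4$.

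At the offending states, $k$ lies in $[-o(1),2k_0+o(1)]$, by its approximate monotonicity and the nonnegativity of the limit. Their sizes are therefore eventually below $1/2$. This proves the claim.

Let $T'-2$ be the first round at duration at least $S_0$ after $T_1$. Then $N_{T'}\le N_T/2$, and the rescaled sum of $\delta_t$ over $[T,T')$ is at most $8$. Undoing the scaling gives (C.4). ∎

### C.4 Proof of Theorem 3

*Step 1: If $V_t\to0$, then $\xi_t$ converges.* Suppose that $\xi_-=\liminf\xi_t<\xi_+=\limsup\xi_t$. Since $\xi_t>0$ eventually, upward steps of $\xi_t$ are $o(1)$.

Take $\xi_0\in(\xi_-,\xi_+)$ with $h'(\xi_0)P(\xi_0)\ne0$. For each small $\rho$, the trajectory crosses $[\xi_0-\rho,\xi_0+\rho]$ upward infinitely often. On a late crossing, $H$ changes by $2\rho h'(\xi_0)+O(\rho^2)$. Lemma 5 then implies $h'(\xi_0)P(\xi_0)<0$.

Thus $h'P\le0$ on $(\xi_-,\xi_+)$, and this interval avoids $(\xi^*,\xi^\dagger)$. On it, $P$ has a constant strict sign, and $h'$ is zero or has the opposite sign. Since
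$$(Z/\xi)'=(\xi h'-P)/\xi^2,$$
the function $Z/\xi$ is injective on $[\xi_-,\xi_+]$. But one round changes $\zeta_t/\xi_t$ by only $o(1)$. Hence $\xi_{t+1}-\xi_t\to0$.

The crossing argument now applies downward too, and gives $h'(\xi_0)P(\xi_0)>0$. Such points $\xi_0$ exist because $h'P$ is analytic and not identically zero. This is a contradiction.

*Step 2: The limit is $\xi^\dagger$.* Lemma 6 excludes $\xi^*$. At any other limit below $\xi^\dagger$, we have $h'\ne0$ and $P<0$, so Lemma 5 and $\sum\delta_t=\infty$ give $H\to\infty$. At a limit above $\xi^\dagger$, we have $z\cdot\nabla E=cP>0$. The contraction then lowers $E$ by at least a constant times $\delta_t$ in each late round, and (A.6) gives $E\to-\infty$. Both conclusions contradict Lemma 1.

So $(\xi_t,p_t,\zeta_t)\to z^\dagger=(\xi^\dagger,0,Z(\xi^\dagger))$. As $V_t\to0$, we have $y_t=o(t)$. Since $z^\dagger\ne0$, this forces $t\eta_t\to\infty$.

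*Step 3: Almost no trajectory converges to $z^\dagger$.* At $z^\dagger$ we have $f_\xi=-\varphi h'>0$. So the Jacobian $A$ of $V$ in $(\xi,p,\zeta)$ has eigenvalues $\mu,0,-\mu$ for some $\mu>0$. Use the maximum norm in its eigenbasis. Let $C_0$ be a global Lipschitz constant of $V$ in these three variables. It can be chosen independently of $\eta$ and $y^0$, because $Q$ is Lipschitz. Set $\gamma_0=1/(10C_0)$.

Fix $y^0$, and write $Y_t=(\xi_t,p_t,\zeta_t)/\eta_t$. For two trajectories, let $\Delta_t$ be the difference of their $Y_t$, and let $\Delta_{t+1/2}$ be the corresponding difference of their leading states. With $\varepsilon_0:=\varepsilon_1$, induction in (FTRL+) gives
$$|\Delta_{t+1/2}-\Delta_t|\le2C_0\varepsilon_{t-1}|\Delta_t|,\qquad|\Delta_{t+1}-\Delta_t|\le0.12\,|\Delta_t|.$$
Indeed, the first bound at $t$ implies the second at $t$, and together they imply the first at $t+1$. In particular, each map $Y_1\mapsto Y_T$ is bi-Lipschitz.

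Let $U_T$ be the set of $Y_1$ whose trajectory converges to $z^\dagger$ and whose leading states stay in a fixed small ball around $z^\dagger$ from time $T$ on. For large $T$, any two such trajectories satisfy
$$|\Delta_{t+1}-\Delta_t-\varepsilon_tA\Delta_t|\le\tfrac\mu{10}\varepsilon_t|\Delta_t|\qquad(t\ge T).$$
Suppose that the unstable coordinate of $\Delta_T\ne0$ is largest in absolute value. It then remains largest, and it grows by a factor of at least $1+0.9\mu\varepsilon_t$ in each round. Since $t\eta_t\to\infty$, it outgrows every power of $t$. This contradicts $|\Delta_t|=O(t)$.

Therefore the image of $U_T$ at time $T$ lies in a Lipschitz graph over the other two coordinates. That image is null, and so is $U_T$. A countable union over $T$, followed by Fubini's theorem in $y^0$, shows that the Borel set of convergent initializations is null. ∎

## D Proof of Proposition 1

With two players, $v(x)=A(x-q)$ modulo constants, for a linear map $A$. By (HG), $A$ is skew for the pairing $\langle y,d\rangle_m=\sum_im_i\langle y_i,d_i\rangle$. So every totally mixed point of $q+\ker A$ is a center. Choose the one that maximizes the $m$-weighted entropy, call it $q$, and put $z^q=\log q$.

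By optimality, $\langle z^q,\cdot\rangle_m$ vanishes on $\ker A$. Hence $z^q\cdot\nabla E(z)=\Lambda(V(z))$ for a linear functional $\Lambda$. With $F=E-E(z^q)\ge0$, convexity gives
$$z\cdot\nabla E(z)\ge F(z)+\Lambda(V(z)).$$

We have $\varepsilon_tV_t=z_{t+1}-z_t+O(\delta_t)$ and $\delta_t/\varepsilon_t=(\nu/\gamma)t^{\nu-1}+O(t^{\nu-2})$. Summation by parts therefore gives $\sum_I\delta_tV_t=o(1+\sigma)$. Expanding the contraction step to first order and using (A.6), we obtain
$$F(z_{t_1})\le F(z_{t_0})-\sum_I\delta_tF(z_t)+o(1+\sigma).$$
Fix $\rho>0$. Since $\sum_t\delta_t=\infty$, $F$ cannot stay above $\rho$ forever. Since its increments vanish, it cannot climb from $\rho$ to $2\rho$ at late times. Thus $F(z_t)\to0$ and $x_t\to q$. ∎

## E Further related work

Lemma 1 is a variant of the usual energy bounds for optimistic methods [2, 8, 12], and Lazarsfeld et al. [10] analyze harmonic games through dual energy dissipation at constant rates. The contraction in (1) acts like the penalty term in the dynamics of Coucheney et al. [5]. Proposition 1 is an instance of the familiar selection effect of vanishing regularization, included for contrast.

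Encoding polynomials in multilinear payoffs is standard; see Datta [6]. The geometry of Appendix C is modeled on relaxation oscillators [7], and the corrector in Lemma 3 is in the spirit of hypocoercivity [14]. The last step of Theorem 3 is a cone argument for non-autonomous saddle avoidance; compare Panageas et al. [13].
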